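# A Square-Root Law for Quantum Key Distribution over Lossy Networks with Short-Lived Relay Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key agreement over networks of pure-loss optical links. The untrusted relays may perform any quantum operation, but must discard their quantum systems after each round of $N$ uses per link. The users have perfect memories, and neither energy nor two-way classical communication is limited. For a fibre of total transmissivity $\eta\le(8N)^{-k}$, divided optimally into $k\ge2$ segments, we show that the capacity is $N^{k/2-1}\sqrt\eta$, up to factors exponential in $k$ and logarithmic in $N$. For fixed $k$ and $N$, no relay design therefore improves on the square-root scaling of twin-field quantum key distribution. For any network of fixed size and fixed $N$, the conference key capacity at high loss is at most of order $\sqrt{\eta_*}$, where $\eta_*$ is the bottleneck transmissivity between the users. This order is attained when nodes sit at suitable midpoints. We also obtain a bound for relays whose memories expire asynchronously, provided every link is sufficiently lossy. The upper bounds are exponential strong converses.

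## I. Introduction

Two limits on quantum key distribution (QKD) over optical fibre are well understood. Without intermediate stations, a fibre of transmissivity $\eta$ yields at most $-\log(1-\eta)\approx1.44\eta$ secret bits per mode [2,3]. If ideal repeaters divide it into $k$ equal segments, the capacity is $-\log(1-\eta^{1/k})$ [4]. Ideal repeaters can store and jointly process arbitrarily many signals.

Real stations lie between these cases. Twin-field QKD reaches a rate of order $\sqrt\eta$ with one station and no quantum memory [5]. Proposals that do better use storage, multiplexing or many stations [6–8]. The known capacity bounds do not say how much of these resources is needed. For instance, they allow a rate of order $\eta^{1/4}$ for three memoryless stations that handle one mode per link at a time.

Das, Bäuml, Winczewski and Horodecki [1] showed that the absence of memory can be built into a converse, by treating links and relays together as one multiplex channel. For dual-rail qubits and a Bell measurement with success probability $q$, they found the capacity $q\eta_1\eta_2$. This is a product over links, whereas ideal repeaters give a minimum. Their evaluation concerns one specified encoding and relay. It raises the question of whether a product law holds for all encodings and all relays.

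We prove that one does. If the relays can jointly process only $N$ uses of each link, a weak link of transmissivity $\eta_e$ contributes a factor of order $\sqrt{N\eta_e}$ to the bound. With a matching protocol, this determines how the capacity passes from twin-field scaling to ideal-repeater scaling as $N$ grows.

Section II summarizes the results and earlier work, and Section III fixes notation. Section IV relates the privacy test to Schmidt coefficients. Section V defines the protocols and states the general converse, which Section VI applies to chains and networks. Section VII gives lower bounds, and Section VIII lists open questions. The longer proofs are in the appendices.

## II. Summary of the main results

Time is divided into rounds, in each of which every link carries up to $N$ modes. We call relays *clocked* if they keep no quantum system from one round to the next. Thus $N$ is the number of parallel modes multiplied by the storage time in clock cycles. Rates are in bits per use of each link.

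Let $P_{k,N}(\eta)$ be the key capacity of a fibre of transmissivity $\eta$ with $k-1$ clocked relays, optimized over their positions. For $k\ge2$ and $\eta\le(8N)^{-k}$, Theorems 2 and 5 give

$$
\frac{4^{-k}}{23}\;\le\;\frac{P_{k,N}(\eta)}{N^{k/2-1}\sqrt\eta}\;\le\;10\cdot3^{k}\log(2N). \tag{1}
$$

At the edge of this range, $N\approx\eta^{-1/k}/8$, the rate is within a factor depending only on $k$ of the ideal-repeater capacity.

Two further statements follow for clocked chains.

- If the links are equal and the point-to-point capacity of one round is below one bit, the rate decays exponentially with the number of links (Corollary 1).
- A rate $\eta^{1/2-\delta}$, with $0<\delta\le1/2$, requires $k\log(8N)\ge2\delta\log(1/\eta)-7$ (Corollary 2).

For conference key agreement, let $\eta_*$ be the largest number such that paths of transmissivity at least $\eta_*$ between pairs of users connect all the users. For a fixed graph, fixed $N$ and clocked relays, the capacity is $O(\sqrt{\eta_*})$ as $\eta_*\to0$ (Theorem 3). It is $\Theta(\sqrt{\eta_*})$ if the paths of a suitable spanning tree have nodes at their midpoints (Theorem 5).

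Finally, Theorem 4 gives a product bound without a common reset time, provided $N\eta_e$ is below an explicit constant on every link. The constant depends only on the relay degrees.

### A. Relation to prior works

Cut bounds for networks [4,9], and recent bounds for conference keys [10], allow unlimited memory. Laurenza et al. [11] include loss inside the repeaters and obtain a cut bound for the modified network. For $k=2$, the cut bound already gives the order $\sqrt\eta$, with a better constant than ours. For $k\ge3$ and fixed $N$, Eq. (1) changes the exponent from $1/k$ to $1/2$.

Other limitations restrict the operations or the dimension. The no-go theorems of Refs. [12,13] concern Gaussian repeaters. Masajada, Philip and Streltsov [14] show, for classes of finite-dimensional channels, that nonvanishing end-to-end entanglement needs logarithmically many channels per link. We allow non-Gaussian operations and unbounded energy.

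Products of concurrences are known to bound the concurrence left by entanglement swapping along a chain of qubit pairs [15,16]. Acín, Cirac and Lewenstein [17] extended this to higher-dimensional pure links measured from left to right, and our factor $c_e$ is the one they found. These are single-shot bounds on a bounded quantity. A capacity bound must also control users who accumulate entanglement over many rounds and interact with the relays throughout. Theorem 1 supplies this step, on any graph.

We borrow three tools. The privacy test is from Refs. [18,19], in the multipartite form of Ref. [1]. The simulation of pure loss by a pure squeezed state is from Ref. [20]. Exchanging two replicas on a cluster is modelled on van den Berg's disagreement percolation [21]. Our lower bounds combine the coherent-state protocol of Azuma et al. [22] with standard multiplexing [7].

## III. Preliminaries

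### A. Notations and definitions

Logarithms are binary, and $\mathrm e$ is Euler's number. The pure-loss channel $\mathcal L_\eta$ maps each coherent state $|\beta\rangle$ to $|\sqrt\eta\beta\rangle$.

A network is a finite connected graph without loops. Each link $e$ has a transmissivity $0<\eta_e<1$. A set $U$ of at least two nodes are the *users*, and the other nodes are *relays*. The transmissivity of a path is the product over its links. Let $\eta(a,b)$ be the largest transmissivity of a path from $a$ to $b$, and put

$$
\eta_*=\min_{\emptyset\ne S\subsetneq U}\ \max_{a\in S,\ b\in U\setminus S}\eta(a,b). \tag{2}
$$

The pairs with $\eta(a,b)\ge\eta_*$ cross every bipartition of $U$, so they contain a spanning tree on $U$. We call any such tree a *bottleneck tree*.

### B. Conference key and private states

A private state with $K$ key values has the form $\gamma=T(\Phi^{\rm GHZ}_K\otimes\sigma)T^\dagger$. Here $\sigma$ is a state of the users' shield systems, and $T$ is a unitary on the shields controlled by the key systems [18,23]. Its privacy test is the projector $\Pi=T(\Phi^{\rm GHZ}_K\otimes\mathbb 1)T^\dagger$. We use two results of Ref. [1], namely its Proposition 1 and Theorem 1.

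- **(P1)** If the fidelity satisfies $F(\omega,\gamma)\ge1-\varepsilon$, then $\operatorname{Tr}[\Pi\omega]\ge1-\varepsilon$.
- **(P2)** If a unit vector $v$ is a product across some bipartition of the users, then $\langle v|\Pi|v\rangle\le1/K$.

## IV. Schmidt coefficients and privacy test

Fix a bipartition $A:B$ of the users. For a vector $v$, not necessarily normalized, let $\|v\|_p$ be the $\ell_p$ norm of its Schmidt coefficients across $A:B$. Thus $\|v\|_2=\|v\|$. Throughout, $0<\theta\le1$ and $1/p=(1+\theta)/2$.

**Lemma 1.** *Every vector $v$ satisfies $\langle v|\Pi|v\rangle\le K^{-\theta}\|v\|_p^2$.*

*Proof.* Assume $\Pi v\ne0$ and put $\xi=\Pi v/\|\Pi v\|$. Since $|\xi\rangle\langle\xi|\le\Pi$, (P2) gives $\|\xi\|_\infty\le K^{-1/2}$. For $1/p'=(1-\theta)/2$ we get
$$\|\xi\|_{p'}\le\|\xi\|_2^{1-\theta}\|\xi\|_\infty^\theta\le K^{-\theta/2}.$$
Hölder's inequality for Schatten norms now gives $\|\Pi v\|=\langle\xi|v\rangle\le K^{-\theta/2}\|v\|_p$. ∎

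We will estimate $\|v\|_p^2$ using two replicas of the whole system. For a vector $Y$ on two replicas, let $\|Y\|_{(p)}$ be the $\ell_p$ norm of its Schmidt coefficients across the cut *between the replicas*. These norms are multiplicative under tensor products, and

$$
\|Y\|=\|Y\|_{(2)}\le\|Y\|_{(1)},\qquad \|Y\|_{(p)}\le\|Y\|_{(1)}^{\theta}\|Y\|_{(2)}^{1-\theta}. \tag{3}
$$

Let $\mathsf X_Q$ be the unitary that exchanges subsystem $Q$ between the replicas.

**Lemma 2.**

1. *$\|\mathsf X_A(v\otimes v)\|_{(p)}=\|v\|_p^2$.*
2. *If $\sum_xM_x^\dagger M_x\le\mathbb 1$, then $\sum_x\|M_x^{\otimes2}Y\|_{(1)}\le\|Y\|_{(1)}$.*
3. *If subsystem $Q$ of $Y$ is supported on subspaces of dimensions $d$ and $d'$ in the two replicas, then $\|\mathsf X_QY\|_{(1)}\le\sqrt{dd'}\,\|Y\|_{(1)}$.*

*Proof.* If $v=\sum_i\lambda_i|i,i\rangle$, then $\mathsf X_A(v\otimes v)=\sum_{i,j}\lambda_i\lambda_j|j,i\rangle\otimes|i,j\rangle$. This is a Schmidt decomposition, which proves part 1.

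For the other parts, the Schmidt decomposition of $Y$ reduces the claim to $Y=u\otimes u'$ with unit vectors. Part 2 is then the Cauchy–Schwarz bound $\sum_x\|M_xu\|\|M_xu'\|\le1$.

For part 3, expand $u=\sum_{i\le d}|a_i\rangle_Q|u_i\rangle$ and $u'=\sum_{j\le d'}|a'_j\rangle_Q|u'_j\rangle$ in orthonormal bases of the supports. Then $\mathsf X_Q(u\otimes u')=\sum_{i,j}|a'_j,u_i\rangle\otimes|a_i,u'_j\rangle$. Its $(1)$-norm is at most $\sum_{i,j}\|u_i\|\|u'_j\|\le\sqrt{dd'}$. ∎

## V. Conference key agreement with short-lived relays

A protocol starts from a product state and runs for $n$ rounds. In each round, each link $e$ may be used up to $N$ times to send a mode through $\mathcal L_{\eta_e}$. The order and directions of these uses may be chosen adaptively. Before, between and after the uses, all nodes may perform local operations and classical communication. There is no energy constraint.

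The relays cooperate but are untrusted, so they are traced out at the end, as in Appendix E of Ref. [1]. In an $(n,K,\varepsilon)$ protocol, the users' final state $\omega$ has fidelity at least $1-\varepsilon$ with a private state with $K$ key values. The rate is $(\log K)/(nN)$.

The capacity $\hat P$ is the supremum of rates achievable as $n\to\infty$ with $\varepsilon\to0$. The strong converse capacity $\widetilde P\ge\hat P$ is the infimum of rates above which $\varepsilon\to1$.

The quantum systems of a relay are grouped into *registers*. A relay may open a new register in any state, uncorrelated with other quantum systems. It may apply any instrument to a register, let it emit or absorb modes, merge two of its registers, or discard one. Each choice may depend on all earlier classical outcomes. The *history* of a register is the set of rounds in which it, or any register merged into it, emitted or absorbed a mode.

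**Definition 1.** Relays are *clocked* if every history lies within one round. They are *free-running* if every history lies within two consecutive rounds, which may differ from register to register.

The free-running model includes relays whose registers expire after $N$ uses of a link, with starting times chosen adaptively. Delay lines count as memory. Classical memory is unlimited in both models, as is the users' quantum memory.

### A. Reduction to pure states

A *bundle* $b=(e,r)$ is a link together with a round. We assign to it the state

$$
\psi_b=\tau_{\eta_e}^{\otimes N},\qquad \tau_\eta=\sqrt{1-\eta}\sum_{j\ge0}\eta^{j/2}|j,j\rangle,
$$

which has $N$ *resource modes* at each end of $e$.

Partition the nodes into sets $A$, $B$, $R$, where $A$ and $B$ each contain a user and $R$ contains only relays. Two distinct bundles are *adjacent* if their links share an endpoint in $R$ and their rounds are equal (clocked case) or differ by at most one (free-running case).

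**Lemma 3.** *The final state is obtained by applying a channel to $\psi=\bigotimes_b\psi_b$. For any photon-number cutoff on the resource modes, this channel has Kraus operators*

$$
M_x=M_x^A\otimes M_x^B\otimes\bigotimes_{G\in\mathcal P_x}\langle\chi_{x,G}|. \tag{4}
$$

*Here $\mathcal P_x$ partitions the resource modes at $R$ into cells. Any two bundles with modes in a common cell are equal or adjacent.*

The proof is in Appendix A. Sums over $x$ denote integrals when outcomes are continuous.

### B. Strong converse bound

From now on $\theta=1/\log(2N)$. Let $d_j=\binom{N+j-1}{j}\le N^j$ be the dimension of the $j$-photon space of $N$ modes. For each link, define

$$
f_e=(1-\eta_e)^N,\qquad s_e=\max\{0,2f_e-1\},\qquad c_e=\sqrt{1-s_e^2},
$$

$$
\hat c_e=f_e\Big(\sum_{j\ge0}\eta_e^{j/2}d_j^{(1+\theta)/2}\Big)^2-s_e .
$$

The series converges because $d_j$ grows polynomially in $j$.

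A *bridge* is a set of bundles that is connected under adjacency, contains a bundle with an end in $A$, and contains a bundle with an end in $B$. These two bundles may coincide. The weight $w(C)$ of a bridge $C$ is a product over its bundles. The factor is $\hat c_e$ if the bundle has an end in $A$, and $c_e$ otherwise.

**Theorem 1.** *Let the relays be clocked or free-running, and let $\Gamma=\sum_Cw(C)$ be the total weight of the corresponding bridges. Every $(n,K,\varepsilon)$ protocol satisfies*

$$
\log K\le\log(2N)\Big[3\Gamma+\log\frac1{1-\varepsilon}\Big]. \tag{5}
$$

The proof is in Appendix B. If $\Gamma\le n\Gamma_0$ for all $n$, it follows that

$$
\widetilde P\le\frac{3\log(2N)}{N}\,\Gamma_0, \tag{6}
$$

and that the fidelity decays exponentially in $n$ at any higher rate.

**Lemma 4.** *We always have $c_e\le\min\{1,2\sqrt{N\eta_e}\}$. If $N\eta_e\le1/8$, then $\hat c_e\le9\sqrt{N\eta_e}$.*

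*Proof.* Note that $1-f_e\le N\eta_e$. If $f_e\ge1/2$, then $c_e=2\sqrt{f_e(1-f_e)}$. Otherwise $c_e=1$ and $N\eta_e>1/2$. This proves the first claim.

For the second, $N^\theta\le2$ gives $d_j^{1+\theta}\le(2N)^j$. With $y=\sqrt{2N\eta_e}\le1/2$,
$$
\hat c_e\le f_e\big[(1-y)^{-2}-1\big]+1-f_e\le6y+N\eta_e\le9\sqrt{N\eta_e}.\qquad∎
$$

**Remark 1.** The upper bounds also apply to the distribution of GHZ states, which are private states. They hold for thermal-loss links too, since the receiver of a pure-loss link can add the noise locally.

## VI. Application to repeater chains and networks

Put $u_e=\min\{1,\sqrt{8N\eta_e}\}$, so that $c_e\le u_e$. Call a link *short* if $N\eta_e>1/8$ and *long* otherwise. Short links have $u_e=1$, and long links have $\hat c_e\le(9/\sqrt8)\,u_e$.

### A. Repeater chains

**Theorem 2.** *Let two users be joined by a chain of links $\eta_1,\dots,\eta_k$ with clocked relays, and suppose $\min_iN\eta_i\le1/8$. Then*

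$$
\widetilde P\le\frac{10\log(2N)}{N}\prod_{i=1}^k\min\big\{1,\sqrt{8N\eta_i}\big\}. \tag{7}
$$

*Proof.* Let $i$ be the first long link. Let $A$ contain all nodes before it, and let $B$ be the last node. Each round then has exactly one bridge, formed by links $i,\dots,k$. Its weight is $\hat c_i\prod_{j>i}c_j\le(9/\sqrt8)\prod_{j=1}^ku_j$. Apply (6), using $27/\sqrt8<10$. ∎

If $\eta=\prod_i\eta_i\le(8N)^{-k}$, some link is long wherever the relays are placed. The product in (7) is at most $(8N)^{k/2}\sqrt\eta$. This proves the upper bound in (1).

**Corollary 1.** *Consider a clocked chain of $k$ links of transmissivity $\eta_0$, with $-N\log(1-\eta_0)<1$. Put $f=(1-\eta_0)^N$. Then $2\sqrt{f(1-f)}<1$ and*

$$
\widetilde P\le\frac{3\hat c\log(2N)}{N}\big[2\sqrt{f(1-f)}\big]^{k-1},
$$

*where $\hat c$ depends only on $N$ and $\eta_0$.*

*Proof.* The hypothesis says that $f>1/2$. Apply (6) with $A$ and $B$ the two end nodes. ∎

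**Corollary 2.** *If a clocked chain with $k$ links and total transmissivity $\eta$ achieves the rate $\eta^{1/2-\delta}$, where $0<\delta\le1/2$, then $k\log(8N)\ge2\delta\log(1/\eta)-7$.*

*Proof.* This is immediate if $\eta>(8N)^{-k}$. Otherwise, (7) and $\log(2N)\le N$ give $\eta^{-\delta}\le10(8N)^{k/2}$. ∎

### B. Conference key agreement in general networks

**Theorem 3.** *Consider a network with $L$ links and clocked relays. If $\eta_*\le(8N)^{-L}$, then*

$$
\widetilde P\le\frac{3\log(2N)}{N}\,5^L(8N)^{L/2}\sqrt{\eta_*}.
$$

*Proof.* Let $S$ attain the minimum in (2), and put $B=U\setminus S$. Let $A$ consist of $S$ and all nodes reachable from $S$ through short links. A path of short links has transmissivity greater than $(8N)^{-L}$, so $A$ and $B$ are disjoint.

A short link with an end in $A$ has both ends in $A$, and so lies in no bridge. Hence each bundle in a bridge contributes a factor of at most $4u_e$.

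The links of a bridge $C$ contain a path from $A$ to $B$ with interior in $R$. Extend it inside $A$, by short links, to a path $\ell$ that starts in $S$. Then
$$
w(C)\le4^{|C|}\prod_{e\in\ell}u_e\le4^{|C|}(8N)^{L/2}\sqrt{\eta_*}.
$$
The sum of $4^{|C|}$ over all sets of links is $5^L$. Apply (6). ∎

### C. Free-running relays

Two free-running relays joined by an almost lossless link can pass a qubit back and forth, and so act as a long-lived memory. The next bound therefore assumes that all links are weak.

**Theorem 4.** *Let the relays be free-running and have degree at most $g\ge1$. Put $\kappa=300g$, and suppose $\kappa\sqrt{N\eta_e}\le1$ for every link. For every nonempty $S\subsetneq U$,*

$$
\widetilde P\le\frac{3L_S\log(2N)}{N}\ \max_\ell\prod_{e\in\ell}\kappa\sqrt{N\eta_e}.
$$

*Here $L_S$ is the number of links with an end in $S$, and $\ell$ ranges over paths from $S$ to $U\setminus S$.*

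*Proof.* Take $A=S$ and $B=U\setminus S$, and call the maximum $W$. A bundle has at most $z=6g$ neighbours. By Lemma 4 and $\kappa\ge18\mathrm ez$, it contributes a factor of at most $\kappa\sqrt{N\eta_e}/(2\mathrm ez)$. The links of a bridge contain a path from $A$ to $B$. A bridge of size $m$ therefore has weight at most $(2\mathrm ez)^{-m}W$.

A connected set of size $m$ containing a given bundle is determined by a breadth-first search. The search asks at most $zm$ membership questions and receives $m-1$ positive answers. There are thus at most $\binom{zm}{m-1}\le(\mathrm ez)^m$ such sets.

Every bridge contains one of the $nL_S$ bundles with an end in $A$. Hence $\Gamma\le nL_SW\sum_{m\ge1}2^{-m}=nL_SW$, and (6) applies. ∎

## VII. Lower bounds on privacy

We first recall the protocol of Ref. [22]. Two nodes each prepare $(|0\rangle|\alpha\rangle+|1\rangle|{-\alpha}\rangle)/\sqrt2$, with $|\alpha|^2=1/8$. They send the optical modes, through transmissivity $\nu$ each, to a balanced beam splitter followed by photon counters.

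All the light leaves through one port, determined by the parity of the two qubits. At least one photon is counted with probability $1-\mathrm e^{-\nu/4}$. After a Pauli correction that depends on the port and the count, the qubits are in the state

$$
\rho_\lambda=\tfrac{1+\lambda}2\Phi^++\tfrac{1-\lambda}2\Phi^-,\qquad\lambda=\mathrm e^{-(1-\nu)/2}\ge\mathrm e^{-1/2}.
$$

Here $\lambda$ is the overlap of the two possible states of the lost light.

Entanglement swapping turns $\rho_\lambda$ and $\rho_{\lambda'}$ into $\rho_{\lambda\lambda'}$. Hashing [24] extracts $1-h_2\big(\frac{1-\lambda}2\big)\ge\lambda^2/2$ ebits per copy of $\rho_\lambda$, where $h_2$ is the binary entropy. We also use $1-\mathrm e^{-t/4}\ge t/5$ for $0\le t\le1$.

**Theorem 5.** *The following rates are achievable with clocked relays.*

1. *For $k\ge2$ and $\eta\le(8N)^{-k}$, we have $P_{k,N}(\eta)\ge4^{-k}N^{k/2-1}\sqrt\eta/23$. For even $k$, equal spacing suffices.*
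2. *Suppose that each pair in some bottleneck tree has a best path which a node divides into halves of equal transmissivity. Then $\hat P\ge\sqrt{\eta_*}/[28(|U|-1)]$.*

*Proof.* For part 1, group the links into $m=\lceil k/2\rceil$ sections.

- If $k$ is even, each section has two links with $\nu=\eta^{1/k}$.
- If $k$ is odd, the last section is one link with $\nu=1/(8N)$. The end user attenuates its own pulse to match and performs the detection. Each other section has two links with $\nu=(8N\eta)^{1/(k-1)}$.

In both cases the total transmissivity is $\eta$, and $N\nu\le1/8$ in every section.

Each section makes $N$ attempts per round, and succeeds at least once with probability at least $N\nu/5$. All sections succeed with probability at least $5^{-m}8^{-1/2}N^{k/2}\sqrt\eta$. In that event, the relays between sections swap one successful pair from each section before the round ends. The users obtain $\rho_\lambda$ with $\lambda^2\ge\mathrm e^{-m}$. Hashing over many rounds gives a rate of at least
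$$
\frac{(5\mathrm e)^{-m}}{2\sqrt8}N^{k/2-1}\sqrt\eta\ \ge\ \frac{4^{-k}}{23}N^{k/2-1}\sqrt\eta,
$$
since $5\mathrm e<16$ and $m\le(k+1)/2$.

For part 2, share the rounds equally among the $|U|-1$ pairs of the tree. Each pair runs the protocol with $\nu\ge\sqrt{\eta_*}$. The midpoint performs the detection, and the other nodes on the path pass the light on. This yields at least $\nu/(10\mathrm e)\ge\sqrt{\eta_*}/28$ ebits per use. One ebit on every edge of the tree produces one GHZ state by teleportation. ∎

Part 1 completes the proof of (1). The condition in part 2 can always be met by inserting at most $|U|-1$ relays, which leaves $\eta_*$ unchanged. Clocked relays are also free-running. For an even number of equal links, part 1 therefore matches Theorem 4 up to factors exponential in $k$ and logarithmic in $N$.

**Remark 2.** Suppose $\eta\le8^{-k}$ and $N>N_0=\lfloor\eta^{-1/k}/8\rfloor$. Running the protocol in blocks of $N_0$ uses wastes at most half of each round. Since $N_0\ge\eta^{-1/k}/16$, the rate is at least $\eta^{1/k}$ times a constant depending only on $k$. The cut bound [4] is at most $2\eta^{1/k}$. Longer storage therefore does not change the order of the capacity.

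## VIII. Discussion

For clocked, optimally placed relays and $\eta\le8^{-k}$, the key capacity of a lossy fibre is
$$\min\{N^{k/2-1}\sqrt\eta,\ \eta^{1/k}\},$$
up to factors exponential in $k$ and logarithmic in $N$. Within those factors, multiplexed twin-field links joined by entanglement swapping are optimal among all encodings and relay operations. In this model, any scheme that improves the twin-field exponent must increase its number of stations or its value of $N$ with distance.

Several questions remain. We have not optimized the constants, and we do not know whether the factor $\log(2N)$ is needed. Our bounds need not match when relay positions are prescribed. For three equal links of transmissivity $\eta_0$ and fixed $N$, we prove a rate $O(\eta_0^{3/2})$ but give no protocol that attains it. Finally, we treat memories with a hard expiry. Memories that decohere gradually and are actively error-corrected require a different argument.

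## Appendix A: Proof of Lemma 3

We use the simulation of Ref. [20]. The sender performs a continuous-variable Bell measurement on the input mode and one half of $\tau_\eta$, with outcome $\alpha\in\mathbb C$. The receiver displaces the other half by $\sqrt\eta\,\alpha$. With $\mathcal D$ the displacement operator, the resulting Kraus operator is
$$
\sqrt{\frac{1-\eta}{\pi}}\;\mathcal D(\sqrt\eta\,\alpha)\,\eta^{\hat n/2}\,\mathcal D(-\alpha).
$$
Up to a phase, it maps $|\beta\rangle$ to $\sqrt{(1-\eta)/\pi}\;\mathrm e^{-(1-\eta)|\beta-\alpha|^2/2}|\sqrt\eta\beta\rangle$. After integration over $\alpha$, the channel agrees with $\mathcal L_\eta$ on all coherent states, and hence equals $\mathcal L_\eta$. Since $\tau_\eta$ is symmetric, it serves for either direction.

Replace the $i$th use of link $e$ in round $r$ by this simulation, using the $i$th pair of modes of bundle $(e,r)$. The whole protocol becomes a channel acting on the resource modes.

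Decompose every mixed preparation into pure states, every instrument into single Kraus operators, and every partial trace in an orthonormal basis. Let $x$ list all outcomes and indices. For fixed $x$, the protocol is a fixed circuit in which no quantum wire joins two different nodes.

At a relay, each connected part of this circuit belongs to one register and the registers merged into it. Group the resource modes used by these registers into one cell. The relay has no output, so the circuit acts on the cell as a linear functional. Unused resource modes form cells of their own. This gives (4), and Definition 1 gives the adjacency property. ∎

## Appendix B: Proof of Theorem 1

Project each $\psi_b$ onto at most $J$ photons at each end, without renormalizing, and keep the same notation. We show that, for every $J$,

$$
\sum_x\|M_x\psi\|_p^2\le\mathrm e^{2\Gamma}. \tag{B1}
$$

As $J\to\infty$, the output converges to $\omega$ in trace norm. Then (P1) and Lemma 1 give $1-\varepsilon\le K^{-\theta}\mathrm e^{2\Gamma}$. This implies (5), because $2\log\mathrm e<3$.

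**Step 1: decomposition of a bundle.** Let $\phi_b$ be the vacuum of all $2N$ modes of $b=(e,r)$. On two replicas, write
$$
\psi_b\otimes\psi_b=\Omega_b+\Delta_b,\qquad\Omega_b=s_e\,\phi_b\otimes\phi_b .
$$
The vector $\Omega_b$ is invariant under exchanging *any* set of its modes between the replicas. The vector $\Delta_b$ is invariant under exchanging *all* its modes. Both $\Omega_b$ and $\psi_b\otimes\psi_b$ have $(1)$-norm at most one.

The vectors are real in the Fock basis. Before truncation we therefore have
$$
\|\Delta_b\|_{(1)}=\operatorname{Tr}\big|\,|\psi_b\rangle\langle\psi_b|-s_e|\phi_b\rangle\langle\phi_b|\,\big|=\sqrt{(1+s_e)^2-4s_ef_e}=c_e .
$$
Truncation cannot increase this norm.

Let $\psi_{b,j}$ be the component of $\psi_b$ with $j$ photons at each end. For $j\le J$ its squared norm is $f_e\eta_e^jd_j$. Then $\Delta_b=\sum_{j,j'}\Delta_b^{jj'}$, where $\Delta_b^{00}=(f_e-s_e)\,\phi_b\otimes\phi_b$ and $\Delta_b^{jj'}=\psi_{b,j}\otimes\psi_{b,j'}$ otherwise. Since $f_e\ge s_e$,

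$$
\|\Delta_b\|_{(1)}\le\sum_{j,j'}(d_jd_{j'})^{\theta/2}\|\Delta_b^{jj'}\|_{(1)}\le\hat c_e. \tag{B2}
$$

**Step 2: grouping by bridges.** For a set $D$ of bundles, let
$$\Psi_D=\bigotimes_{b\in D}\Delta_b\otimes\bigotimes_{b\notin D}\Omega_b,$$
and let $\mathrm{br}(D)$ be the set of connected components of $D$ that are bridges. Call a family of bridges *compatible* if its members are pairwise disjoint and nonadjacent. The empty family is compatible. Then

$$
\psi\otimes\psi=\sum_{\mathcal C\text{ compatible}}Y_{\mathcal C},\qquad Y_{\mathcal C}=\sum_{D:\ \mathrm{br}(D)=\mathcal C}\Psi_D=\Big(\bigotimes_{b\in\bigcup\mathcal C}\Delta_b\Big)\otimes Z_{\mathcal C},
$$

where $Z_{\mathcal C}$ is a vector on the remaining bundles.

To bound it, use inclusion–exclusion over compatible families $\mathcal C'$:
$$
1[\mathrm{br}(D)=\mathcal C]=\sum_{\mathcal C'\supseteq\mathcal C}(-1)^{|\mathcal C'\setminus\mathcal C|}\,1[\mathcal C'\subseteq\mathrm{br}(D)].
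$$
The condition $\mathcal C'\subseteq\mathrm{br}(D)$ divides the bundles into three classes. Those in $\bigcup\mathcal C'$ must lie in $D$, their outside neighbours must not, and the rest are unconstrained. The sum of $\Psi_D$ over such $D$ is therefore a tensor product, with factors $\Delta_b$, $\Omega_b$ and $\psi_b\otimes\psi_b$ on the three classes. Step 1 gives

$$
\|Z_{\mathcal C}\|_{(1)}\le\sum_{\mathcal C'\supseteq\mathcal C}\ \prod_{C\in\mathcal C'\setminus\mathcal C}w(C)\le\prod_C\big(1+w(C)\big)\le\mathrm e^\Gamma. \tag{B3}
$$

Let $I$ be the set of bundles in $\bigcup\mathcal C$ with an end in $A$. Each has exactly one such end, because a bundle with both ends in $A$ lies in no bridge. Let $Q$ consist of the modes at these ends.

Expand $Y_{\mathcal C}=\sum_{\mathbf j}Y_{\mathcal C,\mathbf j}$, where $\mathbf j=(j_b,j'_b)_{b\in I}$ and $Y_{\mathcal C,\mathbf j}$ has $\Delta_b^{j_bj'_b}$ in place of $\Delta_b$ for each $b\in I$.

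**Step 3: the exchange acts only on bridges.** We claim that, for every $x$,

$$
\mathsf X_A\,M_x^{\otimes2}\,Y_{\mathcal C,\mathbf j}=M_x^{\otimes2}\,\mathsf X_Q\,Y_{\mathcal C,\mathbf j}. \tag{B4}
$$

On the left, $\mathsf X_A$ exchanges the outputs of the users in $A$.

It suffices to check the summand belonging to one set $D$ with $\mathrm{br}(D)=\mathcal C$. Let $D'$ be the union of those components of $D$ that have an end in $A$ but none in $B$. Let $H$ consist of all resource modes at $A$, together with all cells of $\mathcal P_x$ that contain a mode of a bundle in $D'$.

The functional $\langle\chi_{x,G}|^{\otimes2}$ is invariant under exchange of the cell $G$. By (4), therefore,
$$\mathsf X_AM_x^{\otimes2}=M_x^{\otimes2}\mathsf X_H.$$

Bundles that share a cell are equal or adjacent, and $D'$ is a union of components of $D$. So no cell in $H$ contains a mode of a bundle in $D\setminus D'$. The operator $\mathsf X_H$ thus acts on each bundle $b$ as follows.

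- If $b\notin D$, it leaves $\Omega_b$ invariant.
- If $b\in D'$, it exchanges all modes of $b$, and so leaves $\Delta_b$ invariant.
- If $b$ lies in a component of $D$ with no end in $A$, it exchanges no mode of $b$.
- If $b\in\bigcup\mathcal C$, it exchanges exactly the modes of $b$ that are at $A$.

Hence $\mathsf X_H$ acts as $\mathsf X_Q$ on this summand. This proves (B4).

**Step 4: interpolation.** Write $Y=Y_{\mathcal C,\mathbf j}$ and $O_x=\mathsf X_AM_x^{\otimes2}Y$. Since $\mathsf X_A$ preserves the Euclidean norm, Eq. (3) and part 2 of Lemma 2 give
$$
\sum_x\|O_x\|_{(2)}\le\|Y\|_{(1)} .
$$
By (B4) and parts 2 and 3 of Lemma 2,
$$
\sum_x\|O_x\|_{(1)}\le\|\mathsf X_QY\|_{(1)}\le\|Y\|_{(1)}\prod_{b\in I}(d_{j_b}d_{j'_b})^{1/2}.
$$
Combining these with (3) and Hölder's inequality in $x$, we obtain
$$
\sum_x\|O_x\|_{(p)}\le\|Y\|_{(1)}\prod_{b\in I}(d_{j_b}d_{j'_b})^{\theta/2}.
$$

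Now sum over $\mathbf j$. Multiplicativity of the norm, together with (B2) and (B3), gives
$$
\sum_x\|\mathsf X_AM_x^{\otimes2}Y_{\mathcal C}\|_{(p)}\le\mathrm e^\Gamma\prod_{C\in\mathcal C}w(C).
$$
Finally, sum over compatible families and use part 1 of Lemma 2:
$$
\sum_x\|M_x\psi\|_p^2=\sum_x\|\mathsf X_AM_x^{\otimes2}(\psi\otimes\psi)\|_{(p)}\le\mathrm e^\Gamma\prod_C\big(1+w(C)\big)\le\mathrm e^{2\Gamma}.
$$
This is (B1). ∎
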